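# Sparse Regression on Arbitrary Designs Without Exhaustive Search, for Almost All Sign Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Best Subset regression predicts at nearly the minimax rate on every design, but it examines about $p^k$ models when $k$ of the $p$ coefficients are nonzero. Guarantees for faster methods, such as Forward Selection, restrict the correlations among predictors. We show that exhaustive search is unnecessary for almost all sign patterns.

Fix any design, any support and any coefficient magnitudes, and let the noise be Gaussian with variance $\sigma^2$. Let $N$ be a known bound on the sample size $n$, on $p$, and on the ratio of the largest coefficient to $\sigma$. Given $k$, our estimator uses $\exp\{O(k^{2/3}\log^4N)\}$ operations. For all but a fraction $N^{-k^{1/3}}$ of the sign patterns, its prediction error is $O(\sigma^2k\log^9N/n)$ with high probability, which is optimal up to the logarithms.

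This holds for fixed designs when $\sigma$ is known. It also holds for sub-Gaussian random designs with arbitrary covariance when $n\gtrsim k\log^9N$, with $\sigma$ replaced by a known upper bound. In the random case, a beta-min condition involving the smallest eigenvalue of the covariance gives exact model recovery without incoherence. The estimator itself is not sparse, and its running time is not polynomial.

# 1 Introduction

Consider the linear model
$$Y_i=\mathbf X_i^T\beta+\epsilon_i,\qquad i=1,\dots,n,$$
where $\mathbf X_i\in\mathbb R^p$ has second-moment matrix $\Sigma$, the noise is Gaussian, and $\beta$ has at most $k$ nonzero entries.

Wieczorek (2018) proved that Forward Selection (FS) recovers the true model when the signal is strong enough and all pairwise correlations are below $1/(2k-1)$. That thesis leaves two loose ends. Its attempt to use submodularity led to an even stricter condition. Yet its simulations, with randomly drawn coefficients, succeeded well beyond the correlation bound, except on a design built to work against the signs of $\beta$.

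This suggests that the difficulty may come from an alignment between the design and the signs. We therefore write $\beta_j=s_ja_j$, let an adversary choose the design, the support and the magnitudes $a_j$, and ask what is possible for most sign patterns $s\in\{-1,1\}^k$.

Our main result needs no incoherence or eigenvalue condition. Suppose we know $k$, a bound $\bar\sigma$ on the noise level, and a bound $N$ on $n$, $p$ and $\max_ja_j/\bar\sigma$. Suppose the design is sub-Gaussian and $n\ge Ck\log^9N$. In Section 3 we construct an estimator such that, for all but a fraction $N^{-k^{1/3}}$ of the sign patterns,
$$\mathbb P\left((\hat\beta-\beta)^T\Sigma(\hat\beta-\beta)\le C\,\frac{\bar\sigma^2k\log^9N}{n}\right)\ge1-\frac1N .$$
It uses $\exp(Ck^{2/3}\log^4N)$ operations. If $N$ is polynomial in $p$ and $k/\log^9p\to\infty$, this is $p^{o(k)}$. The same bound holds for every fixed design when the noise level is known. In Section 4 we add a beta-min condition and obtain model-selection consistency for nonsingular random designs.

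## 1.1 Motivation

Chandrasekaran et al. (2025) ask whether sparse regression on a general design is possible with $o(p)$ observations in time $p^{o(k)}$. In the range above, we answer yes for almost all sign patterns, with a sample size nearly linear in $k$.

Randomizing the signs is a small departure from the worst case. It uses one bit per coefficient, and the coefficients need not have a density. For example, all magnitudes may be equal. The true predictors may also sit in the most collinear part of the design.

## 1.2 Related work

**Greedy methods.** Das and Kempe (2011) bound the performance of FS through a submodularity ratio, which they control by sparse eigenvalues. Wieczorek (2018) obtains exact recovery under incoherence. That thesis also studies wrapper methods (Kohavi and John, 1997), which treat a fitting procedure as a black box and steer a search by its held-out error. Our estimator is a wrapper in this sense.

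**General designs.** Best Subset attains prediction error $O(\sigma^2k\log p/n)$ on every fixed design (Raskutti et al., 2011). Kelner et al. (2021, 2023, 2024) give efficient methods for several structured, ill-conditioned covariances. For arbitrary covariance and constant $k$, Kelner et al. (2023) improve on exhaustive search by a polynomial factor.

**Generic signals.** Candès and Plan (2009) analyze the Lasso with random support and random signs, under a coherence bound. The closest work to ours is Chandrasekaran et al. (2025). They allow any design, take the support uniformly at random, and obtain error of order $n^{-1/2}$ in polynomial time. We allow every support and obtain order $n^{-1}$, at a larger computational cost. To our knowledge, ours is the first $p^{o(k)}$ guarantee for arbitrary designs and supports that relies on the signs alone.

**Hardness.** Finding a good sparse fit is hard in the worst case, under complexity assumptions (Zhang et al., 2014; Foster et al., 2015; Lin et al., 2026). For estimators that need not be sparse, Kelner et al. (2024) and Buhai et al. (2024) give evidence that polynomial time requires about $k^2$ observations. In those examples the signs of $\beta$ are tied to the design.

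**Borrowed tools.** We split Gaussian data by adding noise (Tian and Taylor, 2018; Neufeld et al., 2024), and we reduce variance by averaging, as in bagging (Breiman, 1996). Our search uses multiplicative weights (Littlestone and Warmuth, 1994), with an update modeled on the Doob transform. Its purpose resembles that of the local Lipschitz filters of Jha and Raskhodnikova (2013).

Lemma 6.1 is a version of the $L^1$ Poincaré inequality on the cube (Talagrand, 1993; Ben Efraim and Lust-Piquard, 2008). We use edge orientations as in Khot et al. (2018) and the gradient formula of Ivanisvili et al. (2020).

## 1.3 Notation and definitions

We write $\mathbf X$ for the design matrix, $\mathbf X_i$ for a row, $X_j$ for a column and $e_j$ for a coordinate vector. The Euclidean norm is $\|\cdot\|$. Also, $\langle x,x'\rangle_\Sigma=x^T\Sigma x'$ and $\|x\|_\Sigma^2=\langle x,x\rangle_\Sigma$.

The symbol $\mathbb E_s$ averages uniformly over $s\in\{-1,1\}^k$, and $s^j$ is $s$ with entry $j$ flipped. For a distribution $\mu$ and a function $\phi$, the mean of $\phi$ under $\mu$ is $\mu\phi$.

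Constants $c,C$ may change from line to line. They depend at most on the constant $\kappa$ of Assumption 3. An *operation* is a real arithmetic operation, a comparison, or a uniform or Gaussian draw.

# 2 Submodularity holds on average, but FS cannot use it

This section is motivation, and the proofs do not depend on it.

Let $Y=\sum_{j\le k}s_ja_jX_j$ be noiseless. Fix a model $J$, and let tildes denote residuals after regression on $J$. For every design,
$$\sum_{j\le k}\mathbb E_s\frac{\langle\tilde X_j,\tilde Y\rangle^2}{\|\tilde X_j\|^2}\ \ge\ \sum_{j\le k}a_j^2\|\tilde X_j\|^2\ =\ \mathbb E_s\|\tilde Y\|^2 ,$$
with $0/0=0$. So on average, the separate gains of the true predictors add up to at least their joint gain. This is the inequality that a submodularity argument needs.

However, FS chooses $J$ after seeing the signs. Let $X_1$, $X_2$ and $W_{\pm,i}$ be independent standard normals. Put $Y=(s_1X_1+s_2X_2)/\sqrt2$, and add the spurious predictors
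$$Z_{\pm,i}=(X_1\pm X_2)/\sqrt2+W_{\pm,i}/2,\qquad i=1,\dots,(p-2)/2 .$$
One of these two families is correlated with $Y$. After $t$ of its members enter, the residual variance is $1/(1+4t)$. Another member lowers it to $1/(5+4t)$, a true predictor lowers it only to $1/(2+4t)$, and the other family does not lower it. For every sign pattern, population FS therefore selects $(p-2)/2$ spurious predictors first.

We get around this by refitting on shifted responses. For any estimator $f$ and known vector $z$,
$$f(Y+\mathbf Xz)-z$$
is another estimate of $\beta$. Its error is the error that $f$ would make if the parameter were $\beta+z$. We look for an average over shifts whose error is nearly the same for all sign patterns. Such an error can then be reduced using the symmetry between $Y$ and $-Y$.

Averaging over flips of the true coordinates would work, but it requires the support. Proposition 3.3 finds a substitute without knowing the support.

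# 3 Prediction error

## 3.1 Fixed data

**Assumption 1.** *The noise is $\epsilon\sim N(0,\sigma^2I_n)$, independent of $\mathbf X$. After a relabeling unknown to the estimator, $\beta=\sum_{j=1}^ks_ja_je_j$ with $a_j\ge0$. The estimator is given $k\le p$, a positive number $\bar\sigma\ge\sigma$, and an integer $N\ge\max\{C,n,p,\max_ja_j/\bar\sigma\}$.*

Some $a_j$ may be zero, so $k$ need only be an upper bound on the model size.

**Assumption 2.** *The design is fixed, $\|X_j\|^2\le n$ for all $j$, $\Sigma=\mathbf X^T\mathbf X/n$, and $\bar\sigma=\sigma$.*

**Theorem 3.1.** *Assume 1 and 2. The estimator $\hat\beta$ of Section 3.3 uses at most $\exp(Ck^{2/3}\log^4N)$ operations. There is a nonrandom set $\mathcal E\subset\{-1,1\}^k$, with $|\mathcal E|\le N^{-k^{1/3}}2^k$, such that for every $s\notin\mathcal E$,*
$$\mathbb P\left(\|\hat\beta-\beta\|_\Sigma^2\le C\,\frac{\bar\sigma^2k\log^9N}{n}\right)\ge1-\frac1N .$$

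## 3.2 Random data

**Assumption 3.** *The rows $\mathbf X_i$ are iid with $\mathbb E\,\mathbf X_i\mathbf X_i^T=\Sigma$ and $\Sigma_{jj}\le1$. For every $x$, the sub-Gaussian norm of $\mathbf X_i^Tx$ is at most $\kappa\|x\|_\Sigma$. The sample size satisfies $n\ge Ck\log^9N$.*

After scaling the columns, this covers $N(0,\Sigma)$ for every $\Sigma$, including singular ones. The estimator is not given $\Sigma$.

**Theorem 3.2.** *Assume 1 and 3. Then all conclusions of Theorem 3.1 hold.*

Here $\|\hat\beta-\beta\|^2_\Sigma$ is the excess risk on a new observation. When $\bar\sigma\asymp\sigma$, both bounds are optimal up to logarithms. Indeed, take $\Sigma=I$ and $a_j=\sigma/\sqrt n$. Estimating the signs alone then costs order $\sigma^2k/n$, even if the support is known.

## 3.3 The estimator

Rescale the responses so that $\bar\sigma=1$. Set
$$\Lambda=\lceil4\log_2N\rceil,\qquad K=\lceil k^{1/3}\Lambda^{4/3}\rceil,\qquad T=\lceil K^2/\Lambda\rceil,\qquad L=T\Lambda,$$
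$$\ell_0=\lceil2\sqrt{k\Lambda}\rceil,\qquad \ell=\ell_0+T+(K+1)L .$$
Thus $T=O(k^{2/3}\Lambda^{5/3})$ and $\ell=O(k\Lambda^4)$.

A *move* is an element of
$$\mathcal D=\{ae_j:\ j\le p,\ a\in N^{-3}\mathbb Z,\ |a|\le2N\}.$$
This set is symmetric, contains $0$, and has at most $N^6$ elements. A *site* is a finite sum of moves. The *distance* between two sites is the least number of moves that joins them.

### 3.3.1 The search

The inputs are a function $\phi$ from sites to a Euclidean space, a ceiling $\lambda$, and a radius $\rho>0$. Call a site $z$ *admissible* if $\|\phi(z)\|^2\le\lambda$. Call it *live* if it is within distance $\ell_0$ of an admissible site.

Put $\delta=\rho^2/K$. For a distribution $\mu$ on sites, define
$$\operatorname{Var}(\mu)=\mu\|\phi-\mu\phi\|^2,\qquad \operatorname{level}(\mu)=\min\{K,\lfloor\operatorname{Var}(\mu)/\delta\rfloor\}.$$

Each live site $z$ holds a distribution $\mu_z$, whose level is denoted $h(z)$, and a weight $w(z,d)$ for each move $d$. Initially $\mu_z$ is the point mass at a nearest admissible site, and all weights are 1. In each of $T$ rounds, all live sites perform three steps simultaneously.

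1. **Walk.** Let $z\oplus d=z+d$ if $z+d$ is live and has the same level as $z$. Otherwise let $z\oplus d=z$. One step from $z$ draws $d$ with probability proportional to $w(z,d)$ and goes to $z\oplus d$. A walk stops before each step with probability $1/T$, and always stops after $L$ steps. Run $N^9$ independent walks from $z$. Let $\nu_z$ be the average of the distributions held at their endpoints, and put
$$H(z)=\nu_z\phi,\qquad u(z)=\operatorname{Var}(\nu_z)-(h(z)-1)\delta .$$
Variance is concave under mixing, so $u(z)\ge\delta$.

2. **Reweight.** Multiply $w(z,d)$ by
$$\frac{u(z\oplus d)+\|H(z\oplus d)-H(z)\|^2}{u(z)}.\tag{3.1}$$

3. **Promote.** For each move $d$ with $z+d$ live, consider the two candidates $\mu_{z+d}$ and $(\nu_z+\nu_{z+d})/2$. Replace $\mu_z$ by a candidate of highest level, preferring the first kind in a tie.

The output $\bar\nu_z$ is the average of $\nu_z$ over the $T$ rounds. If $z$ is not live, $\bar\nu_z$ is the point mass at $z$.

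Each round draws fresh random numbers and uses the same ones at every site. Remaining ties are broken by a fixed order on displacements. Hence the search commutes with translations of $\phi$. To compute $\bar\nu_z$, we evaluate earlier rounds recursively, only at the sites where they are needed.

### 3.3.2 Blocks

We convert the data into $B=2\Lambda^2+1$ independent *blocks* $(A,y)$. Each has the form $y=A\beta+\xi$, where $\xi\sim N(0,vI)$ is independent of $A$ and $v\le\tau^2$ for a known $\tau^2$.

- **Fixed data.** Draw iid $\zeta_1,\dots,\zeta_B\sim N(0,BI_n)$, with average $\bar\zeta$. Block $b$ has $A=\mathbf X/\sqrt n$ and $y=(Y+\zeta_b-\bar\zeta)/\sqrt n$. These responses are uncorrelated and jointly Gaussian, hence independent. Here $v=\tau^2=B/n$.
- **Random data.** Add independent $N(0,1)$ noise to each response. Form disjoint groups of $m=\lfloor n/B\rfloor$ rows, and divide rows and responses by $\sqrt m$. Here $\tau^2=2/m$.

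In both cases, $1/N\le\tau^2\le C\Lambda^2/n$.

### 3.3.3 The recursion

Put $\tau_i^2=2^{\Lambda-i}\tau^2$. We define estimators $f_0,\dots,f_\Lambda$, where $f_i$ uses $2i$ blocks and $f_0=0$. Each $f_i$ draws its random numbers once and reuses them in every call.

Let $y=(y_c,y_v)$ be responses for the first $2i-1$ blocks. The subscript $c$ refers to the first $2i-2$ blocks, stacked, and the subscript $v$ refers to block $2i-1$. Define
$$g(z)=f_{i-1}(y_c+A_cz)-z,\qquad\phi(z)=y_v-A_vg(z).$$
So $g(z)$ is a shifted fit and $\phi(z)$ is its held-out residual. Run the search with parameters $\omega=(\lambda,\rho)$, and put $F_\omega(y)=\bar\nu_0g$.

To compute $f_i$, draw $\zeta\sim N(0,\tau_i^2I)$ and form the candidates
$$\tfrac12\{F_\omega(\zeta+y)-F_{\omega'}(\zeta-y)\}.\tag{3.2}$$
In both $\omega$ and $\omega'$, the ceiling ranges over the multiples of $1/N$ in $[0,N^8]$, and the radius ranges over the powers of two in $[N^{-1},N^4]$. Return the candidate with the smallest squared residual on block $2i$.

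Finally, take $\Lambda$ independent copies of $f_\Lambda$ on disjoint sets of blocks. For each copy, with stacked data $(A,y)$, form $f_\Lambda(y+Az)-z$ for every $z$ within distance $T$ of $0$. Let $\hat\beta$ be the candidate with the smallest squared residual on the one remaining block.

## 3.4 Supporting results

Round each $a_j$ down to a multiple of $N^{-3}$, and let $\theta_s$ be the resulting coefficient vector with signs $s$. Each $\theta_s$ is a site, and $\theta_{s^j}-\theta_s$ is a move. We call $\{\theta_s\}$ the *cube*. The search does not know where the cube is.

**Proposition 3.3.** *For every live $z$, the output $\bar\nu_z$ is supported on admissible sites within distance $\ell$ of $z$. Computing any $\bar\nu_z$ takes $N^{O(T)}$ evaluations of $\phi$ and vector operations.*

*Suppose further that*

*(a) $\theta_s$ is admissible for at least a fraction $1/N$ of the patterns $s$, and*

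*(b) $\phi$ maps all admissible sites within distance $\ell+1$ of the cube into one ball of radius $\rho$.*

*Then $\theta_s$ is live for all but a fraction $N^{-20}$ of the patterns. With probability at least $1-e^{-N}$ over the walks,*
$$\mathbb E_s\mathbb E_{s'}\Big[\|\bar\nu_{\theta_s}\phi-\bar\nu_{\theta_{s'}}\phi\|\;\mathbf 1\{\theta_s,\theta_{s'}\text{ live}\}\Big]\le30\rho/\Lambda .$$

The source of the saving is that the search reaches distance $\ell>k$ with a recursion of depth only $T$.

Next, let $\mathcal R_i$ be the expectation of $\mathbb E_s\|f_i-\theta_s\|_\Sigma^2$ when every block has parameter $\theta_s$ and noise variance $v$, maximized over $v\le\tau_i^2$.

**Proposition 3.4.** *Under the assumptions of either theorem, for $1\le i\le\Lambda$,*
$$\mathcal R_i\le\left(\frac12+\frac C\Lambda\right)\mathcal R_{i-1}+Ck\Lambda^6\tau_i^2 .$$

# 4 Model-selection consistency

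Let $J_*=\{j:\beta_j\neq0\}$ and $\beta_{\min}=\min_{j\in J_*}|\beta_j|$. Compute $\hat\beta$ on half of the rows, and let $\hat J_t$ index its $t$ largest entries in absolute value. Let $\mathrm{RSS}_t$ be the residual sum of squares from fitting $\hat J_t$ by least squares on the other half. Choose
$$\hat k=\arg\min_{0\le t\le k}\ \{\mathrm{RSS}_t+6\bar\sigma^2t\log N\}.$$

**Theorem 4.1.** *Assume 1 and 3, and suppose that*
$$\lambda_{\min}(\Sigma)\,\beta_{\min}^2\ \ge\ C\,\frac{\bar\sigma^2k\log^9N}{n}.\tag{4.1}$$
*Then $\mathbb P(\hat J_{\hat k}=J_*)\ge1-2/N$ for all but a fraction $N^{-k^{1/3}}$ of the sign patterns.*

In particular, if $\bar\sigma^2\le\lambda_{\min}(\Sigma)\beta_{\min}^2$, then $Ck\log^9N$ observations suffice for any nonsingular $\Sigma$. This includes noiseless data with a small enough choice of $\bar\sigma$. In that regime, the conditioning affects the sample size only through $\log N$.

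Condition (4.1) allows correlations arbitrarily close to 1. It is not implied by the conditions of Wieczorek (2018), because it involves the smallest eigenvalue of the whole matrix.

# 5 Conclusions

## 5.1 Summary and discussion

With Gaussian noise and a polynomially bounded signal-to-noise ratio, no design forces exhaustive search for more than a vanishing fraction of sign patterns, once $k\gg\log^9p$. For all other patterns, the minimax prediction rate is attainable up to logarithms in time $\exp(k^{2/3}\operatorname{polylog}N)$.

The result concerns what is computationally possible. The constants are large, and we do not propose the estimator for practical use. It also says nothing about the exceptional patterns, so the worst-case question of Chandrasekaran et al. (2025) is not settled here.

## 5.2 Future work

We have not proved a computational lower bound, and we do not know whether the exponent $2/3$ can be reduced. Gaussian noise is used for splitting the data, for rounding the coefficients, and in inequality (6.7). It would be useful to extend the argument to other noise distributions.

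# 6 Proofs and Lemmas

Throughout, $N$ exceeds a sufficiently large constant and $\eta=1/\Lambda$. We put $\Xi=C_1k\Lambda^5$, where the absolute constant $C_1$ is large enough that $2^k|\mathcal D|^{\ell+1}$ and the sizes of all candidate lists in Section 3.3.3 are at most $e^{\Xi/4}$.

## 6.1 Proofs

### 6.1.1 Proof of Proposition 3.3

**Support.** We claim that after round $t$, the distribution $\mu_z$ is supported on admissible sites within distance $\ell_0+t+Lh(z)$ of $z$. This is true at $t=0$.

Adopting $\mu_{z+d}$ keeps the level of that distribution and adds at most 1 to its distance bound. A mixture $(\nu_z+\nu_{z+d})/2$ is built from old distributions of level $h(z)$ or $h(z+d)$, held within distance $L+1$ of $z$. By the tie rule, it is adopted only if its level exceeds both of these levels. The claim follows by induction.

Levels are at most $K$, so every $\nu_z$ is supported within distance $\ell$ of $z$.

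**Cost.** Initializing one site takes at most $|\mathcal D|^{\ell_0}$ evaluations of $\phi$. One round at one site needs the previous round at $O(|\mathcal D|N^9L)=N^{O(1)}$ sites, and it multiplies support sizes by at most $2N^9$. Since $\ell_0=O(T)$, the total cost is $N^{O(T)}$.

**Live sites.** By (a) and Lemma 6.2, the fraction of patterns that are not live is at most $Ne^{-4\Lambda}\le N^{-20}$.

**Sampling error.** Let $o$ be the center of the ball in (b). In a given round, let $\tilde\nu_z$ be the expectation of $\nu_z$ given the earlier rounds. Take a live $z$ within distance 1 of the cube. By the bounded differences inequality, except with probability $3e^{-N^3/8}$,
$$\|\nu_z\phi-\tilde\nu_z\phi\|\le\rho N^{-3},\qquad\big|\nu_z\|\phi-o\|^2-\tilde\nu_z\|\phi-o\|^2\big|\le\rho^2N^{-3}.\tag{6.1}$$
There are at most $2^kN^6T$ pairs of such a site and a round. So (6.1) holds for all of them with probability at least $1-e^{-N}$. We work on this event.

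**The total weight stays bounded.** Fix a round and a live site $z$ of the cube. Let $\pi(d)\propto w(z,d)$ be its step distribution, and define
$$\psi(x)=\|\phi(x)-H(z)\|^2-(h(z)-1)\delta .$$
Then $\mu_z\psi\ge0$ and $\nu_z\psi=u(z)$. Since $z\oplus d$ has the same level as $z$,
$$\nu_{z\oplus d}\psi=u(z\oplus d)+\|H(z\oplus d)-H(z)\|^2 .$$

Condition on the first step of the walk. The distribution
$$\frac1T\mu_z+\Big(1-\frac1T\Big)\sum_d\pi(d)\,\tilde\nu_{z\oplus d}$$
is what $\tilde\nu_z$ would be if the step limit were $L+1$ instead of $L$. The two differ in total variation by at most $(1-1/T)^L\le e^{-\Lambda}$, and $\psi$ varies by at most $4\rho^2$ on their supports.

By (6.1), replacing any $\tilde\nu$ here by $\nu$ changes the mean of $\psi$ by at most $3\rho^2N^{-3}$. Therefore
$$\Big(1-\frac1T\Big)\sum_d\pi(d)\,\nu_{z\oplus d}\psi\ \le\ u(z)+7\rho^2N^{-3}\ \le\ \Big(1+\frac1T\Big)u(z).$$
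The last step uses $u(z)\ge\rho^2/K$ and $7KT\le N^3$.

So update (3.1) multiplies $\sum_dw(z,d)$ by at most $(T+1)/(T-1)$. After all $T$ rounds,
$$w(z,d)\le9N^6\quad\text{for every move }d.\tag{6.2}$$

**Opposite moves cancel.** Suppose $z=\theta_s$ and $z'=\theta_{s^j}=z+d$ are both live. Use a subscript $t$ for quantities in round $t$, with $h_t$ the level at the start of that round. Put $\Delta_{t,j}=\|H_t(z)-H_t(z')\|$.

If $h_t(z)\ne h_t(z')$, neither $w(z,d)$ nor $w(z',-d)$ changes. If the levels agree, their product is multiplied by
$$\frac{u_t(z')+\Delta_{t,j}^2}{u_t(z)}\cdot\frac{u_t(z)+\Delta_{t,j}^2}{u_t(z')}
=\Big(1+\frac{\Delta_{t,j}^2}{u_t(z)}\Big)\Big(1+\frac{\Delta_{t,j}^2}{u_t(z')}\Big).$$
By (6.2),
$$\sum_{t:\,h_t(z)=h_t(z')}\log\Big(1+\frac{\Delta_{t,j}^2}{u_t(z)}\Big)\le2\log(9N^6)\le3\Lambda .\tag{6.3}$$

**Large differences force promotions.** Fix a live $z=\theta_s$. Let $O_t(s)$ be the set of $j$ such that $\theta_{s^j}$ is live and $h_t(\theta_{s^j})\ge h_t(z)$. Put
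$$G_t(s)^2=\sum_{j\in O_t(s)}\Delta_{t,j}^2 .$$
Let $\gamma_t$ be the increase in the level of $z$ during round $t$. Since $0\in\mathcal D$, we have $\gamma_t\ge0$, and $\sum_t\gamma_t\le K$.

By (b), every candidate at $z$ has variance at most $\rho^2=K\delta$, so the cap on levels has no effect. Hence every candidate has variance below $(h_t(z)+\gamma_t+1)\delta$.

For $j\in O_t(s)$, the mixture of $\nu_z$ and $\nu_{\theta_{s^j}}$ has variance at least $h_t(z)\delta+\Delta_{t,j}^2/4$. Also, $\nu_z$ is itself a candidate. It follows that
$$\Delta_{t,j}^2\le4(\gamma_t+1)\delta\quad(j\in O_t(s)),\qquad u_t(z)\le(\gamma_t+2)\delta.\tag{6.4}$$

We now separate two kinds of rounds.

- If $\gamma_t\ge1$, then $G_t(s)\le\gamma_t\sqrt{8k\delta}$. These rounds contribute at most $K\sqrt{8k\delta}$ to $\sum_tG_t(s)$.
- If $\gamma_t=0$, no live neighbor has a higher level, so every $j\in O_t(s)$ has $h_t(\theta_{s^j})=h_t(z)$. By (6.4) and the bound $\log(1+x)\ge x/2$ on $[0,2]$, we have $\Delta_{t,j}^2\le4\delta\log(1+\Delta_{t,j}^2/u_t(z))$. By (6.3), the sum of $G_t(s)^2$ over these rounds is at most $12k\delta\Lambda$. By Cauchy–Schwarz, they contribute at most $\sqrt{12k\delta\Lambda T}$.

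Since $K^2\le\Lambda T\le2K^2$ and $K^{3/2}\ge\sqrt k\,\Lambda^2$,
$$\frac1T\sum_tG_t(s)\le\frac{8K\sqrt{k\delta}}T\le\frac{8\rho\Lambda\sqrt k}{K^{3/2}}\le\frac{8\rho}\Lambda .$$

**Conclusion.** If $\theta_s$ is not live, define $H_t(\theta_s)=o$ and $O_t(s)=\{1,\dots,k\}$. Then $G_t(s)\le\rho\sqrt k$ for these patterns.

Now, for all $s$ and $j$, we have $j\in O_t(s)$ or $j\in O_t(s^j)$. Apply Lemma 6.1 in each round, and let $\bar H(s)=T^{-1}\sum_tH_t(\theta_s)$. This gives
$$\mathbb E_s\|\bar H-\mathbb E_s\bar H\|\le\frac\pi2\Big(\frac{8\rho}\Lambda+\rho\sqrt k\,N^{-20}\Big)\le\frac{15\rho}\Lambda .$$
For live patterns, $\bar H(s)=\bar\nu_{\theta_s}\phi$. The triangle inequality completes the proof. □

### 6.1.2 Proof of Proposition 3.4

**A deterministic bound.** By induction, $\|f_i\|_1\le2N\ell i$ on every input, and the same bound holds for the $F_\omega$ used in $f_i$. Also $\|\cdot\|_\Sigma\le\|\cdot\|_1$. So every estimation error below has $\Sigma$-norm at most $N^3$.

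Put $b=\tau_{i-1}^2\Xi\Lambda$. Then $\Lambda/N\le b\le N^7$ and $\tau_{i-1}^2\le N^5$.

**The search makes the error nearly independent of $s$.** Let $\mathcal W$ consist of the first $2i-1$ design blocks, the random numbers of $f_{i-1}$, and the random numbers of the search. Let $\xi'=(\xi'_c,\xi'_v)$ be independent Gaussian noise for these blocks, with variance at most $\tau_{i-1}^2$. Define
$$r(z)=z-f_{i-1}(A_cz+\xi'_c),\qquad\Phi(z)=A_vr(z)+\xi'_v,\qquad E=\mathbb E_s\|r(\theta_s)\|_\Sigma^2 .$$
Note that $\mathbb E\,E\le\mathcal R_{i-1}$.

On the input $y=A\theta_s+\xi'$, the functions of Section 3.3.3 are $g(z)=\theta_s-r(\theta_s+z)$ and $\phi(z)=\Phi(\theta_s+z)$. The search commutes with translations, so
$$R(s):=\theta_s-F_\omega(A\theta_s+\xi')=\bar\nu_{\theta_s}r,$$
where $\bar\nu$ is the output of the search applied to the single function $\Phi$.

Let $\mathcal Z$ be the set of sites within distance $\ell+1$ of the cube. The vectors $r(z)$ are independent of block $2i-1$. We apply Lemma 6.3 to them, together with a Gaussian tail bound. Outside an event of probability $N^{-11}$, we have $\|\xi'_v\|^2\le N^7$, inequality (6.8) holds for all pairs of these vectors, and
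$$\Big|\,\|\Phi(z)\|^2-\|\xi'_v\|^2-\|r(z)\|_\Sigma^2\Big|\le2\eta\|r(z)\|_\Sigma^2+4b\qquad(z\in\mathcal Z).\tag{6.5}$$

Put $\rho_0^2=(1+8\eta)E+10b$. On this event, choose the smallest grid values $\lambda$ and $\rho$ with
$$\lambda-\|\xi'_v\|^2-(1+2\eta)(1+\eta)E\in[4b,5b],\qquad\sqrt2\rho_0\le\rho\le2\sqrt2\rho_0 .$$
The bounds above show that such values exist. Off the event, choose a fixed default. In either case $\omega=(\lambda,\rho)$ depends neither on $s$ nor on the random numbers of the search.

By Markov's inequality, $\|r(\theta_s)\|_\Sigma^2\le(1+\eta)E$ for at least a fraction $\eta/(1+\eta)\ge1/N$ of the patterns. These $\theta_s$ are admissible by (6.5).

Conversely, (6.5) shows that every admissible $z\in\mathcal Z$ has $\|r(z)\|_\Sigma\le\rho_0$. By (6.8), it also has $\|\Phi(z)-\xi'_v\|\le\rho$. So conditions (a) and (b) of Proposition 3.3 hold.

For live patterns, $R(s)$ is a convex combination of such $r(z)$, so $\|R(s)\|_\Sigma\le\rho_0$. Expanding the square and using (6.8) for each pair, we get for live $s,s'$
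$$\|R(s)-R(s')\|_\Sigma^2\le\|A_v(R(s)-R(s'))\|^2+4\eta\rho_0^2\le2\rho\,\|\bar\nu_{\theta_s}\Phi-\bar\nu_{\theta_{s'}}\Phi\|+4\eta\rho_0^2 .$$

Apply Proposition 3.3, and use the deterministic bound on the failure events and on patterns that are not live. With $\bar R=\mathbb E_sR(s)$, we obtain
$$\mathbb E\,\mathbb E_s\|R\|_\Sigma^2\le(1+8\eta)\mathcal R_{i-1}+Cb,\qquad\mathbb E\,\mathbb E_s\|R-\bar R\|_\Sigma^2\le C\eta(\mathcal R_{i-1}+b).\tag{6.6}$$

**Averaging halves the error.** Now give $f_i$ the input $y=A\theta_s+\xi$, with noise variance $v\le\tau_i^2$. Then
$$\zeta\pm y=A\theta_{\pm s}+\xi^\pm,\qquad\xi^\pm=\zeta\pm\xi .$$
Each $\xi^\pm$ has variance $\tau_i^2+v\le\tau_{i-1}^2$. Let $R^\pm$ be the function $R$ built from $\xi'=\xi^\pm$. One candidate in (3.2) has error $D(s)=\{R^+(s)-R^-(-s)\}/2$. Expanding the square,
$$\mathbb E_s\|D\|_\Sigma^2\le\frac14\sum_\pm\Big(\mathbb E_s\|R^\pm\|_\Sigma^2+\mathbb E_s\|R^\pm-\bar R^\pm\|_\Sigma^2\Big)-\frac12\langle\bar R^+,\bar R^-\rangle_\Sigma .$$

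The cross-covariance of $\xi^+$ and $\xi^-$ is $(\tau_i^2-v)I$. So the pair has the law of $(\xi_0+\xi_1,\xi_0+\xi_2)$, where $\xi_0,\xi_1,\xi_2$ are independent Gaussians with variances $\tau_i^2-v$, $2v$ and $2v$. Given $\mathcal W$ and $\xi_0$, the vectors $\bar R^+$ and $\bar R^-$ are iid. Hence
$$\mathbb E\langle\bar R^+,\bar R^-\rangle_\Sigma=\mathbb E\,\big\|\mathbb E[\bar R^+\mid\mathcal W,\xi_0]\big\|_\Sigma^2\ge0 .\tag{6.7}$$
With (6.6), this gives $\mathbb E\,\mathbb E_s\|D\|_\Sigma^2\le(\tfrac12+C\eta)\mathcal R_{i-1}+Cb$.

**Selection.** Block $2i$ is independent of the candidates. By Lemma 6.3, for each $s$, the selected candidate has squared error at most $(1+5\eta)\|D(s)\|_\Sigma^2+9b$, except with probability $3e^{-\Xi/2}$. On that exception we use the deterministic bound. Since $b\le Ck\Lambda^6\tau_i^2$, the proposition follows. □

### 6.1.3 Proof of Theorems 3.1 and 3.2

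**Cost.** By Proposition 3.3, one call to $f_i$ makes $N^{O(T)}$ calls to $f_{i-1}$ and $N^{O(T)}$ further operations. The final step makes $N^{O(T)}$ calls to $f_\Lambda$. The total is $N^{O(T\Lambda)}\le\exp(Ck^{2/3}\log^4N)$.

**Average error.** We have $\mathcal R_0\le kN^2\le N^3\le\tau_0^2$. Proposition 3.4 gives
$$\frac{\mathcal R_i}{\tau_i^2}\le\Big(1+\frac C\Lambda\Big)\frac{\mathcal R_{i-1}}{\tau_{i-1}^2}+Ck\Lambda^6 .$$
Therefore $\mathcal R_\Lambda\le Ck\Lambda^7\tau^2\le Q$, where $Q=Ck\Lambda^9/n$.

**Almost all patterns.** First suppose that the parameter is $\theta_s$. Consider one copy of $f_\Lambda$, and put $r(z)=z-f_\Lambda(Az+\xi)$. The event
$$\Omega=\{\mathbb E_s\|r(\theta_s)\|_\Sigma^2\le4Q\}$$
has probability at least $3/4$. On $\Omega$, at least half of the patterns satisfy $\|r(\theta_s)\|_\Sigma^2\le8Q$.

Call $s$ *far* if no such pattern lies within Hamming distance $T$ of it. By Lemma 6.2, on $\Omega$ the far patterns form a fraction at most $2e^{-T^2/k}$. Define
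$$\mathcal E=\{s:\ \mathbb P(\Omega\text{ holds and }s\text{ is far})>1/4\}.$$
Since $T^2/k\ge k^{1/3}\Lambda^3$, Markov's inequality gives $2^{-k}|\mathcal E|\le8e^{-T^2/k}\le N^{-k^{1/3}}$.

Fix $s\notin\mathcal E$. With probability at least $1/2$, it is not far. In that case, one of this copy's final candidates has squared error at most $8Q$. The copies are independent, so all of them fail with probability at most $2^{-\Lambda}\le N^{-4}$. Lemma 6.3 on the last block now gives $\|\hat\beta-\theta_s\|_\Sigma^2\le CQ$, with probability at least $1-2N^{-4}$.

**Rounding.** We have $\|\beta-\theta_s\|_\Sigma\le kN^{-3}\le N^{-2}$. The responses used to form the blocks have noise variance at least 1. So the laws of the data under $\beta$ and under $\theta_s$ differ in total variation by at most
$$\mathbb E\|\mathbf X(\beta-\theta_s)\|\le\sqrt n\,N^{-2}\le N^{-3/2}.$$
Under $\beta$, therefore, $\|\hat\beta-\beta\|_\Sigma^2\le CQ$ with probability at least $1-1/N$. Restoring the scale $\bar\sigma$ proves both theorems. □

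### 6.1.4 Proof of Theorem 4.1

Fix $s\notin\mathcal E$. By Theorem 3.2 and (4.1), with probability at least $1-1/N$,
$$\|\hat\beta-\beta\|_\infty^2\le\|\hat\beta-\beta\|_\Sigma^2/\lambda_{\min}(\Sigma)<\beta_{\min}^2/4 .$$
Then $\hat J_{k_*}=J_*$, where $k_*=|J_*|$. Condition on such a first half of the data. From now on, $\mathbf X$, $Y$ and $\epsilon$ refer to the second half.

Let $q_1,\dots,q_k$ be the normalized Gram–Schmidt vectors of the ranked columns, with $q_t=0$ for a dependent column. Then $\mathrm{RSS}_{t-1}-\mathrm{RSS}_t=\langle q_t,Y\rangle^2$. Put $\Gamma=6\bar\sigma^2\log N$. With probability at least $1-2N^{-2}$, we have $\langle q_t,\epsilon\rangle^2<\Gamma$ for all $t$.

For $t>k_*$, we have $\langle q_t,Y\rangle=\langle q_t,\epsilon\rangle$. So no $t>k_*$ minimizes the criterion.

Since $n\ge Ck$, with probability at least $1-2e^{-cn}$ we have $\|\mathbf Xx\|^2\ge n\|x\|_\Sigma^2/8$ for all $x$ supported on $J_*$ (Vershynin, 2012, Theorem 5.39). For $t<k_*$, the model $\hat J_t$ omits $k_*-t$ true predictors. Hence
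$$\sqrt{\mathrm{RSS}_t-\mathrm{RSS}_{k_*}}\ \ge\ \sqrt{k_*-t}\,\Big(\beta_{\min}\sqrt{n\lambda_{\min}(\Sigma)/8}-\sqrt\Gamma\Big)\ >\ \sqrt{(k_*-t)\Gamma}$$
by (4.1). So no $t<k_*$ minimizes the criterion either. □

## 6.2 Lemmas

**Lemma 6.1.** *Let $H$ map $\{-1,1\}^k$ into a Euclidean space. Let $O(s)\subset\{1,\dots,k\}$ be sets such that, for all $s$ and $j$, either $j\in O(s)$ or $j\in O(s^j)$. Put $G(s)^2=\sum_{j\in O(s)}\|H(s)-H(s^j)\|^2$. Then*
$$\mathbb E_s\|H-\mathbb E_sH\|\le\frac\pi2\,\mathbb E_sG .$$

*Proof.* Choose $\psi$ with $\|\psi(s)\|\le1$ and $\langle H(s)-\mathbb E_sH,\psi(s)\rangle=\|H(s)-\mathbb E_sH\|$. Write $D_jH(s)=\{H(s)-H(s^j)\}/2$.

For $0<q<1$, let $\chi_1,\dots,\chi_k$ be independent signs with mean $q$, and put $\psi_q(s)=\mathbb E\,\psi(s_1\chi_1,\dots,s_k\chi_k)$. This multiplies Walsh coefficients of degree $d$ by $q^d$, so
$$\mathbb E_s\langle H-\mathbb E_sH,\psi\rangle=\int_0^1\sum_j\mathbb E_s\langle D_jH,D_j\psi_q\rangle\,\frac{dq}q .$$
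Since $\psi$ is affine in each coordinate,
$$D_j\psi_q(s)=\frac q{\sqrt{1-q^2}}\;\mathbb E\Big[\psi(s_1\chi_1,\dots,s_k\chi_k)\,\frac{\chi_j-q}{\sqrt{1-q^2}}\Big].$$
The variables $(\chi_j-q)/\sqrt{1-q^2}$ are orthonormal. Bessel's inequality gives $\sum_j\|D_j\psi_q(s)\|^2\le q^2/(1-q^2)$ for every $s$.

The product $\|D_jH\|\,\|D_j\psi_q\|$ is the same at $s$ and at $s^j$. Therefore
$$\sum_j\mathbb E_s\langle D_jH,D_j\psi_q\rangle\le2\,\mathbb E_s\sum_{j\in O(s)}\|D_jH\|\,\|D_j\psi_q\|\le\frac q{\sqrt{1-q^2}}\,\mathbb E_sG .$$
Integrating over $q$ gives the result. □

**Lemma 6.2.** *Suppose $S\subset\{-1,1\}^k$ contains a fraction $\alpha>0$ of all patterns. Then the fraction at Hamming distance at least $t$ from $S$ is at most $\alpha^{-1}e^{-t^2/k}$.*

*Proof.* Let $\bar d$ be the mean distance to $S$. The bounded differences inequality (McDiarmid, 1989) gives $\alpha\le e^{-2\bar d^2/k}$. It also bounds the fraction in question by $e^{-2(t-\bar d)_+^2/k}$. Multiply the two bounds and use $\bar d^2+(t-\bar d)_+^2\ge t^2/2$. □

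**Lemma 6.3.** *Under the assumptions of either Theorem 3.1 or 3.2, let $A$ be a design block and let $\xi\sim N(0,vI)$ be independent of it. Let $\mathcal U\subset\mathbb R^p$ be a set of at most $e^{\Xi/4}$ vectors, independent of $(A,\xi)$. With probability at least $1-3e^{-\Xi/2}$, all $x,x'\in\mathcal U$ satisfy*
$$|\langle Ax,Ax'\rangle-\langle x,x'\rangle_\Sigma|\le\eta\|x\|_\Sigma\|x'\|_\Sigma\tag{6.8}$$
*and*
$$\big|\,\|Ax+\xi\|^2-\|\xi\|^2-\|x\|_\Sigma^2\big|\le2\eta\|x\|_\Sigma^2+4v\Xi\Lambda .$$
*On this event, a minimizer $\hat x$ of $\|Ax+\xi\|$ over $\mathcal U$ satisfies $\|\hat x\|_\Sigma^2\le(1+5\eta)\min_{\mathcal U}\|x\|_\Sigma^2+9v\Xi\Lambda$.*

*Proof.* For fixed data, $A^TA=\Sigma$, so (6.8) is immediate. For random data, Bernstein's inequality bounds its failure probability for one pair by $2e^{-cm\eta^2}$. This is at most $e^{-\Xi}$, because $m\ge Ck\Lambda^7$.

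Given $A$, we have $|\langle Ax,\xi\rangle|\le\|Ax\|\sqrt{2v\Xi}$ except with probability $2e^{-\Xi}$. Together with (6.8), this yields
$$2|\langle Ax,\xi\rangle|\le4\|x\|_\Sigma\sqrt{v\Xi}\le\eta\|x\|_\Sigma^2+4v\Xi\Lambda .$$
A union bound proves both displays. The last claim follows by applying the second display to $\hat x$ and to a minimizer of $\|x\|_\Sigma$. □
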